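\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Emit}{\textsc{Emit}}
\newcommand{\Copy}{\textsc{Copy}}
\newcommand{\ticket}{\emph{AGP-Ticket}}
\newcommand{\voter}{\emph{AGP-Voter}}

\title{Approximate Graph Propagation without the Hop Factor:\\
Tight Query Bounds and Worst-Case Constant-Time Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Approximate Graph Propagation} (AGP) asks for the entries above a threshold
$\delta$ of the vector $\sum_i w_i(D^{-a}AD^{-b})^ix$, up to a small relative
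error. We study it on graphs that undergo edge updates, with all parameters
revealed at query time. The best known algorithm, \emph{AGP-Dynamic} of Zhao et
al., has $O(1)$ amortized update time and $O(L\log n\cdot Z/\delta)$ expected
query time. Here $n$ is the number of vertices, $L$ is the number of hops and $Z$
is the total residue mass.

We remove both factors $L$ and $\log n$. Our query time is $O(Z/\delta)$, which
matches the output-size lower bound, and our update time is $O(1)$ in the
\emph{worst case}. This holds for arbitrary weights and every admissible constant
pair $(a,b)\ne(1,0)$. At $(1,0)$ it holds for PageRank and heat kernel weights;
for other weights there, we reduce $L\log n$ to $\log L$. The factor $L$ is really
present in the variance of the earlier estimator. We replace that estimator by a
branching process whose variance is bounded independently of the number of hops
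and of the graph. We also give a dynamic neighbor sampler with constant overhead
that accepts the exponent $a$ at query time.
\end{abstract}

\section{Introduction}

Many node proximity measures, and the feature propagation step of many graph neural
networks, are instances of one equation, formulated by Wang et al.~\cite{agp}:
\begin{equation}\label{eq:1}
\pi=\sum_{i=0}^{\infty}w_i\,M^ix,\qquad M=D^{-a}AD^{-b}.
\end{equation}
Here $A$ and $D$ are the adjacency and degree matrices of an undirected graph with
$n$ vertices and $m$ edges. The pair $(a,b)=(0,1)$ gives PageRank, Personalized
PageRank (PPR), heat kernel PageRank and transition probabilities. The pair
$(\frac12,\frac12)$ gives the propagation steps of the networks SGC, APPNP and GDC,
and $(1,0)$ gives single-target PPR. The goal is to estimate the entries
$\pi(v)>\delta$ within relative error $c$. For this it suffices to keep the first
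$L$ hops, for a suitable $L$. Running times are expressed through the \emph{total
residue mass}
\[
Z=\sum_{i=1}^{L}\|Y_iM^ix\|_1,\qquad\text{where } Y_i=\sum_{k\ge i}w_k .
\]

Zhao et al.~\cite{zhao} introduced the dynamic version of the problem, in which
edges are inserted and deleted and each query brings its own $a$, $b$, $(w_i)$ and
$x$. Their \emph{AGP-Dynamic} is the state of the art (SOTA); see
Table~\ref{tab:1}. It has two limitations.

\medskip\noindent\textbf{Limitation 1: the Hop Factor.}
The algorithm rounds the propagated values at random in every hop, and the errors
of the $L$ hops accumulate. To compensate, it rounds $L$ times more finely and does
$L$ times more work. Their variance bound is tight (Observation~\ref{obs:star}), so
a smaller variance needs a different estimator.

\medskip\noindent\textbf{Limitation 2: the Sampling Structure.}
Each visit to a vertex costs an extra $O(\log n)$. The variant \emph{AGP-DPSS},
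built on the sampler of Gan et al.~\cite{dpss}, avoids this cost but must know $a$
in advance. Moreover, a single update of \emph{AGP-Dynamic} can take $\Theta(n)$
time.

\begin{table}[t]
\centering
\caption{Bounds for constant $a,b,c$, without the cost of reading $x$. In the last
row, $(a,b)=(1,0)$ with weights other than PageRank or heat kernel weights costs an
extra factor $O(\log L)$.}\label{tab:1}
\medskip
\begin{tabular}{llll}
\toprule
Algorithm & Expected query time & Update time & $a$ at query time\\
\midrule
\emph{AGP-Static}~\cite{agp,zhao} & $O(L^2\log^2n\cdot Z/\delta)$ & $O(n\log n)$ & yes\\
\emph{AGP-DPSS}~\cite{zhao} & $O(L\cdot Z/\delta)$ & $O(n)$ & no\\
\emph{AGP-Dynamic}~\cite{zhao} & $O(L\log n\cdot Z/\delta)$ & $O(1)$ amortized & yes\\
This paper & $O(Z/\delta)$ & $O(1)$ worst case & yes\\
\bottomrule
\end{tabular}
\end{table}

\medskip
Our main result addresses both. As in~\cite{zhao}, the exponents satisfy
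$a,b\in[0,1]$ and $a+b\ge1$, so $b=0$ forces $a=1$. We write $\|x\|_0$ for the
number of nonzero entries of $x$.

\begin{theorem}\label{thm:main}
There is a data structure with $O(n+m)$ space and construction time, and $O(1)$
worst-case time per edge update, that answers any query in expected time
\[
O\!\left(\kappa\cdot\frac{Z}{c^2\delta}+\|x\|_0\right),\qquad
\kappa=\begin{cases}
1+a/b & \text{if } b>0,\\
1 & \text{if $b=0$, for PageRank or heat kernel weights},\\
\log_2(2L) & \text{if $b=0$, for arbitrary weights}.
\end{cases}
\]
In every case, $\kappa$ may also be replaced by $\min\{L,1+\ln n\}$. For each vertex
$z$, the answer $\hat\pi$ satisfies
\begin{equation}\label{eq:goal}
|\hat\pi(z)-\pi(z)|\le c\cdot\max\{\pi(z),\delta\}
\end{equation}
with probability at least $9/10$. With an extra factor $O(\log n)$ in the first term
of the query time, \eqref{eq:goal} holds for all $z$ simultaneously with probability
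at least $1-1/n$.
\end{theorem}

All eight applications listed in~\cite[Table~1]{zhao} have $\kappa\le2$, for any
number of hops, teleport probability or heat parameter. Under the geometric decay of
weights assumed in~\cite{agp,zhao}, and for constant $c$, we have
$L=O(\log\frac1\delta)$, so the third case has $\kappa=O(\log\log\frac1\delta)$. The
error analysis in~\cite{zhao} applies Chebyshev's inequality to one entry at a time,
and Table~\ref{tab:1} compares this per-entry guarantee. For constant $\kappa$, even
our simultaneous guarantee costs a factor $L$ less than the bound for
\emph{AGP-Dynamic}.

The theorem rests on three contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{A Variance Bound Free of $L$.} Our algorithm \ticket\ propagates
particles of mass $\eps$ in time $O(Z/\eps)$. Its variance at $z$ is at most
$2(1+a/b)\,\eps\,\pi(z)$, in place of $L\,\eps\,\pi(z)$
(Sections~\ref{sec:algo} and~\ref{sec:analysis}).
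\item \textbf{One Sampler for All Exponents.} We sample neighbors $v$ at rates
proportional to $d_v^{-a}$ with $O(1)$ overhead, for $a$ given at query time, under
$O(1)$ worst-case updates (Section~\ref{sec:dyn}).
\item \textbf{An Algorithm for $b=0$.} Our algorithm \voter\ simulates random walks
from all sources at once, and its cost depends only on the walks that reach the
target (Section~\ref{sec:voter}).
\end{itemize}

\noindent\textbf{Earlier Work and Borrowed Ideas.}
For $(a,b)=(0,1)$, ordinary random walks already avoid the factor $L$. The difficulty
is that for $a>0$ the matrix $M$ can increase total mass. For single-target PPR on
static graphs with constant teleport probability, randomized backward
search~\cite{rbs} is output-sensitive up to logarithmic factors. In the same setting,
Bertram and Jensen~\cite{bj} determine the complexity in terms of $n$, $m$ and
$\delta$ up to logarithmic factors; such bounds are incomparable with bounds in $Z$.
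Recent accelerations of local push, such as~\cite{cwy}, concern PPR with additive
error proportional to the degree, which is a different guarantee.

The rule by which our particles die comes from rare-event simulation. It is the rule
of RESTART~\cite{restart} and of the ticketed diffusion Monte Carlo of Hairer and
Weare~\cite{hw}, who prove that tickets never increase the variance. Those methods
place all new copies at the state to which the particle has just moved. On a star
with $k$ leaves, this would put about $k^a$ copies on a single leaf. We make births
independent of moves, and prove a variance bound that is uniform over graphs and
numbers of hops. Sections~\ref{sec:dyn} and~\ref{sec:voter} credit the tools they use.

\section{Preliminaries}

\subsection{Problem Definition}

Let $G=(V,E)$ be a simple undirected graph on a fixed set of $n\ge2$ vertices. The
neighbors of $u$ form the set $N[u]$, and $d_u=|N[u]|$. Thus
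$M(v,u)=d_v^{-a}d_u^{-b}$ if $u$ and $v$ are adjacent, and $M(v,u)=0$ otherwise. We
write $e_u$ for the indicator vector of $u$, and
$\mu_u=\|Me_u\|_1$.

An \emph{update} inserts or deletes an edge. A \emph{query} consists of:
\begin{itemize}[leftmargin=*]
\item exponents $a,b\in[0,1]$ with $a+b\ge1$, and error parameters $c,\delta\in(0,1]$;
\item a vector $x\ge0$ with $\|x\|_1=1$, given by its nonzero entries;
\item weights $w_i\ge0$ with sum $1$. As in~\cite{zhao}, an oracle returns in $O(1)$
time any $w_i$, and for any $\Delta>0$ the least $k$ with $Y_k\le\Delta$.
\end{itemize}
\emph{PageRank weights} are $w_i=\alpha(1-\alpha)^i$, and \emph{heat kernel weights}
are $w_i=e^{-\lambda}\lambda^i/i!$. Queries of these kinds also supply $\alpha$ or
$\lambda$. The answer $\hat\pi$ is a list of nonzero entries. Inequality
\eqref{eq:goal} implies the $(\delta,c)$-approximation requirement of~\cite{zhao} at
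$z$, which only concerns $\pi(z)>\delta$.

Let $L$ be the least $k$ with $Y_k\le c\delta/2$, decreased by one if $Y_k=0$. (The
factor $\frac12$ leaves room for the sampling error.) If $L=0$ then $\pi=x$, so we
assume $L\ge1$. Note that $Y_L>0$. We define
\[
\pi_L=\sum_{i=0}^Lw_iM^ix,\qquad r^{(i)}=Y_iM^ix,\qquad \rho_i=Y_{i+1}/Y_i .
\]
The \emph{residues} $r^{(i)}$ satisfy $r^{(i+1)}=\rho_iMr^{(i)}$ and
$Z=\sum_{i=1}^L\|r^{(i)}\|_1$. At an isolated vertex $z$ we have $\pi(z)=w_0x(z)$, and
our algorithms return exactly this value. We ignore isolated vertices from now on.

\begin{fact}\label{fact:entries}
For all $k\ge0$ and all $u,z$, we have
$M^k(z,u)\le\min\{(d_z/d_u)^b,(d_u/d_z)^a\}\le1$.
\end{fact}
\begin{proof}
The matrix $R=D^{-(a+b)}A$ is nonnegative with row sums at most $1$, so all entries
of $R^k$ are at most $1$. Now use $M^k=D^bR^kD^{-b}=D^{-a}(R^k)^{\top}D^a$.
\end{proof}

\begin{fact}\label{fact:cheb}
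If $\E[\hat\pi(z)]=\pi_L(z)$ and $\Var[\hat\pi(z)]\le\frac{c^2\delta}{40}\pi_L(z)$,
then \eqref{eq:goal} holds with probability at least $9/10$.
\end{fact}
\begin{proof}
By Fact~\ref{fact:entries}, $0\le\pi(z)-\pi_L(z)\le Y_{L+1}\le c\delta/2$. By
Chebyshev's inequality, $|\hat\pi(z)-\pi_L(z)|$ exceeds
$\frac c2\max\{\pi(z),\delta\}$ with probability at most
$\delta\pi(z)/(10\max\{\pi(z),\delta\}^2)\le1/10$.
\end{proof}

\noindent\textbf{Computational Model.}
Updates run on a word RAM with $\Theta(\log n)$-bit words, where uninitialized memory
is allocated in constant time. An edge to be deleted is given by a pointer to its
record; naming it by its endpoints adds one dictionary operation per update. Queries
and preprocessing may also use, at unit cost, real arithmetic, floor, $\exp$, $\log$
and uniform random variates. The earlier algorithms likewise evaluate $d_v^a$ at unit
cost. A Poisson variate with mean $s$ then takes $O(1+s)$ expected time, by summing
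exponential variates. Vectors and vertex sets used by a query live in preallocated
arrays of length $n$, whose touched entries are cleared after use.

\subsection{The State-of-the-Art Algorithm}

\emph{AGP-Dynamic} fixes a granularity $\eps$ and computes estimates $\hat r^{(i)}$
of the residues hop by hop, starting from $x$. The value owed by $u$ to a neighbor $v$
is $y=\rho_iM(v,u)\hat r^{(i)}(u)$. If $y\ge\eps$, it is sent exactly. Otherwise
$\eps$ is sent with probability $y/\eps$, independently for each edge. The output is
$\hat\pi=\sum_i\frac{w_i}{Y_i}\hat r^{(i)}$. Zhao et al.\ bound the expected
propagation time by $O(\log n\cdot Z/\eps)$ and the variance at $z$ by
$L\eps\pi(z)$. The latter bound is tight.

\begin{observation}\label{obs:star}
Let $a+b=1$, let $L$ be even and let $w_L=1$. On a star with center $z$ and $k$
leaves, with $x=e_z$, the variance of this estimator at $z$ tends to
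$\frac12L\eps\pi(z)$ as $k\to\infty$.
\end{observation}
\begin{proof}
Here $\pi(z)=1$. Let $k\eps\ge1$, and suppose that the center holds $k\eps p$ with
$p\le1$. Two hops later each leaf has returned $\eps$ with probability $p$,
independently, and nothing otherwise. The new value $p'$ thus satisfies
$kp'\sim\mathrm{Bin}(k,p)$. Hence $\E[p']=p$ and $\E[p'(1-p')]=(1-\frac1k)p(1-p)$.
Starting from $p=1/(k\eps)$, the final variance is
$(k\eps-1)\bigl(1-(1-\frac1k)^{L/2}\bigr)$.
\end{proof}

\section{Our \ticket\ Algorithm}\label{sec:algo}

Besides degrees and uniformly random neighbors, our algorithms use one sampling
operation, which Section~\ref{sec:dyn} implements.
\begin{quote}
$\Emit(u,a,s)$ returns a multiset in which the neighbors $v\in N[u]$ occur with
independent Poisson multiplicities of means $s\,d_v^{-a}$. It takes
$O\bigl(1+s\sum_{v\in N[u]}d_v^{-a}\bigr)$ expected time.
\end{quote}

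Let $\phi(u)=d_u^{-a}$. A \emph{particle} has a level $i$, a vertex $u$ and a
\emph{ticket} $t\in(0,\phi(u)]$. We write it as $(i,u,t)$, and it stands for $\eps$
units of $r^{(i)}(u)$. The particles of level $1$ are called \emph{roots}. A particle
produces \emph{children} at the next level in two independent ways.
\begin{itemize}[leftmargin=*]
\item \underline{\emph{Move.}} It takes a random-walk step and keeps its ticket. The
step succeeds only if the ticket is valid at the new vertex $v$, that is,
$t\le\phi(v)$.
\item \underline{\emph{Birth.}} If a neighbor $v$ has smaller degree, no move from $u$
can bring it a ticket in $(\phi(u),\phi(v)]$. The particle creates \emph{newborns} at
$v$ with tickets in exactly this range.
\end{itemize}
Algorithm~\ref{alg:ticket} gives the rates. All random choices are independent, and
loops over a multiset respect multiplicities. Each $Y_{i+1}=Y_i-w_i$ is computed when
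first needed.

\begin{algorithm}[ht]
\caption{\ticket}\label{alg:ticket}
\DontPrintSemicolon
\KwIn{a query and a granularity $\eps>0$}
$\hat\pi\leftarrow w_0x$\;
\For{each $u$ with $x(u)>0$, and each $v$ in $\Emit(u,a,\,Y_1x(u)d_u^{-b}/\eps)$}{
 create the root $(1,v,t)$ with $t$ uniform in $(0,\phi(v)]$\;}
\While{some particle $(i,u,t)$ is unprocessed}{
 mark it processed, and add $\eps\,w_i/Y_i$ to $\hat\pi(u)$\;
 \If{$i<L$}{
  with probability $\rho_id_u^{1-a-b}$: draw $v$ uniformly from $N[u]$, and if
  $t\le\phi(v)$, create $(i+1,v,t)$\;
  \For{each $v$ in $\Emit(u,a,\,\rho_id_u^{-b})$}{
   draw $t'$ uniformly from $(0,\phi(v)]$, and if $t'>\phi(u)$, create the newborn
   $(i+1,v,t')$\;}}}
\Return $\hat\pi$\;
\end{algorithm}

Consider again the star of Observation~\ref{obs:star}. A particle at the center has
a ticket that is valid everywhere, so it always returns. A newborn at a leaf has a
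ticket that is not valid at the center. The number of particles at the center is
therefore the same at all even levels, and no error accumulates there.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Query Running Time Analysis}

A random collection of level-$i$ particles has \emph{profile} $y\in\mathbb R^V$ if,
for every $u$ and every measurable $I\subseteq(0,\phi(u)]$, the expected number of its
particles at $u$ with ticket in $I$ is $y(u)|I|/\phi(u)$. We call $y(u)/\phi(u)$ the
\emph{ticket density} at $u$.

\begin{lemma}\label{lem:profile}
Let $i<L$. Consider a collection of level-$i$ particles with profile $y$, chosen
before their children are generated. For adjacent $u$ and $v$, put
$J=\rho_id_u^{-b}y(u)$. Then:
\begin{enumerate}[label=(\roman*)]
\item moves from $u$ to $v$ produce ticket density $J$ on
$(0,\min\{\phi(u),\phi(v)\}]$;
\item births from $u$ to $v$ produce ticket density $J$ on $(\phi(u),\phi(v)]$, an
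interval that may be empty.
\end{enumerate}
Consequently, the children of the collection have profile $\rho_iMy$.
\end{lemma}
\begin{proof}
A particle at $u$ attempts a move to $v$ with probability $\rho_id_u^{-a-b}$,
whatever its ticket. The ticket density at $u$ is $y(u)d_u^a$, which gives (i). Each
particle at $u$ emits $v$ an expected $\rho_id_u^{-b}\phi(v)$ times, with tickets
uniform in $(0,\phi(v)]$. Keeping those above $\phi(u)$ gives (ii).

The two intervals partition $(0,\phi(v)]$. So the ticket density at $v$ is constant,
and the expected number of children at $v$ is
$\phi(v)\sum_{u\in N[v]}\rho_id_u^{-b}y(u)=\rho_i(My)(v)$.
\end{proof}

\begin{theorem}\label{thm:time}
The level-$i$ particles of \ticket\ have profile $r^{(i)}/\eps$, for $1\le i\le L$.
The output satisfies $\E[\hat\pi]=\pi_L$, and the expected running time is
$O(Z/\eps+\|x\|_0)$.
\end{theorem}
\begin{proof}
The roots have profile $Y_1Mx/\eps=r^{(1)}/\eps$, and Lemma~\ref{lem:profile} gives
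the other levels. Hence $\E[\hat\pi]=w_0x+\sum_{i=1}^L\frac{w_i}{Y_i}r^{(i)}=\pi_L$.

Creating the roots takes $O(\|x\|_0+\|r^{(1)}\|_1/\eps)$ expected time. A particle
$(i,u,t)$ takes $O(1+\rho_i\mu_u)$ expected time if $i<L$, and $O(1)$ time if $i=L$.
Since $\sum_ur^{(i)}(u)\rho_i\mu_u=\|r^{(i+1)}\|_1$, the total over all particles is
$O(Z/\eps)$.
\end{proof}

\subsection{Variance and Error Bound}

The proof has two steps. Lemma~\ref{lem:second} shows that variance accumulates only
at births, and that a birth counts little at $z$ if the parent's degree is much larger
than $d_z$. Lemma~\ref{lem:load} then bounds the total over all births in the ancestry
of a particle.

Fix a vertex $z$, and let $h(u)=\min\{1,(d_z/d_u)^b\}$. The \emph{score} of a particle
$p=(i,u,t)$ is $g(p)=w_i/Y_i$ if $u=z$, and $g(p)=0$ otherwise. Let $\mathcal N(p)$ be
the set of newborns among $p$ and its ancestors. Roots are not newborns. For a newborn
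$q$, let $\mathrm{par}(q)$ be the vertex of its parent.

\begin{lemma}\label{lem:second}
$\displaystyle
\Var[\hat\pi(z)]\le2\eps\,\pi_L(z)+2\eps^2\,
\E\Bigl[\sum_pg(p)\sum_{q\in\mathcal N(p)}h(\mathrm{par}(q))\Bigr].$
\end{lemma}
\begin{proof}
Let $X_p$ be the total score of $p$ and its descendants. All moments below are finite,
because there are $L$ levels and a particle has at most one plus a Poisson number of
children. We use twice that a sum $\sum_j\xi_j$ of a Poisson number of i.i.d.\ terms
has variance $\E[\sum_j\xi_j^2]$.

The roots form a Poisson process, their families evolve independently, and
$\hat\pi(z)=w_0x(z)+\eps\sum_{p\text{ root}}X_p$. Therefore
\begin{equation}\label{eq:tele}
\Var[\hat\pi(z)]=\eps^2\,\E\Bigl[\sum_{p\text{ root}}X_p^2\Bigr]
=\eps^2\,\E\Bigl[\sum_p\Delta_p\Bigr],\qquad
\Delta_p=X_p^2-\sum_{q\text{ child of }p}X_q^2,
\end{equation}
where the second equality holds because the sum over all particles telescopes.

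Condition on a particle $p=(i,u,t)$; its descendants are generated with fresh
randomness. Write $X_p=g(p)+X'+X''$. Here $X'$ comes from the child created by the
move, and is $0$ if there is none, while $X''$ comes from the newborn children. The
variables $X'$ and $X''$ are independent. Let $\gamma=\E[X'\mid p]$ and
$\beta(p)=\E[X''\mid p]$. Since $X''$ is a Poisson sum,
$\E[(X'')^2\mid p]=\beta(p)^2+\E[\sum_qX_q^2\mid p]$, where $q$ ranges over the newborn
children. Writing $g=g(p)$ and $\beta=\beta(p)$, we get
\begin{equation}\label{eq:delta}
\E[\Delta_p\mid p]=(g+\beta)^2+2\gamma(g+\beta)
\le2\,(g+\beta)\,\E[X_p\mid p].
\end{equation}

The point of the construction is that $g(p)$ and $\beta(p)$ depend only on $(i,u)$,
and not on the ticket. We may therefore average the last factor of \eqref{eq:delta}
over tickets separately. The particles at $(i,u)$ have profile $r^{(i)}(u)e_u/\eps$.
Applying Lemma~\ref{lem:profile} repeatedly to them and their descendants, and then
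Fact~\ref{fact:entries}, gives
\[
\E\Bigl[\sum_{p\text{ at }(i,u)}X_p\Bigr]
=\frac{r^{(i)}(u)}{\eps}\sum_{j=i}^L\frac{w_j}{Y_i}M^{j-i}(z,u)
\le\frac{r^{(i)}(u)}{\eps}\,h(u).
\]
The factor $r^{(i)}(u)/\eps$ is the expected number of particles at $(i,u)$. With
$u_p$ denoting the vertex of $p$, we conclude from \eqref{eq:tele} and
\eqref{eq:delta} that
\[
\Var[\hat\pi(z)]\le2\eps^2\,\E\Bigl[\sum_ph(u_p)g(p)\Bigr]
+2\eps^2\,\E\Bigl[\sum_ph(u_p)\beta(p)\Bigr].
\]
The first expectation is at most $\pi_L(z)/\eps$. By the definition of $\beta$, the
second equals $\E[\sum_{q\text{ newborn}}h(\mathrm{par}(q))X_q]$. Expanding each $X_q$
as a sum of scores gives the claim.
\end{proof}

Read backwards along an ancestry, the ticket shrinks at every birth, by a constant
factor on average. One thus expects $O(1)$ births for each dyadic range of tickets.
The next lemma makes this precise.

\begin{lemma}\label{lem:load}
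Let $\psi\ge0$ be a bounded measurable function on $(0,1]$ that vanishes near $0$, and
let $\Psi(y)=\int_0^y\psi(t)\frac{dt}{t}$. Define the \emph{load} of a particle by
$\Lambda(p)=\sum_{q\in\mathcal N(p)}\psi(t_q)$, where $t_q$ is the ticket of $q$. Then
for all $1\le i\le L$ and all $u$,
\begin{equation}\label{eq:load}
\E\Bigl[\sum_{p\text{ at }(i,u)}\Lambda(p)\Bigr]
\le\frac{r^{(i)}(u)}{\eps}\,\Psi(\phi(u)).
\end{equation}
\end{lemma}
\begin{proof}
We show by induction on $i$ that the expected load at $(i,u)$, viewed as a measure on
tickets, has density at most
\begin{equation}\label{eq:dens}
\frac{r^{(i)}(u)}{\eps\,\phi(u)}\bigl(\psi(t)+\Psi(t)\bigr),\qquad 0<t\le\phi(u).
\end{equation}
By Fubini's theorem, $\int_0^y\Psi(t)\,dt=\int_0^y\psi(t)\frac{y-t}{t}\,dt$. Hence
$\int_0^y(\psi+\Psi)=y\Psi(y)$, and \eqref{eq:dens} implies \eqref{eq:load}.

Roots have load $0$, which settles $i=1$. Assume \eqref{eq:dens} at level $i<L$. Fix
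adjacent $u$ and $v$, and put $J_u=\rho_id_u^{-b}r^{(i)}(u)/\eps$.

A move keeps both the ticket and the load. As in Lemma~\ref{lem:profile}(i), moves
from $u$ to $v$ thus contribute load density at most $J_u(\psi(t)+\Psi(t))$, on
$(0,\min\{\phi(u),\phi(v)\}]$.

A newborn with ticket $t$ has the load of its parent plus $\psi(t)$. Every particle at
$(i,u)$, whatever its ticket and load, produces newborns at $v$ with ticket density
$\rho_id_u^{-b}$ on $(\phi(u),\phi(v)]$. By \eqref{eq:load} at level $i$, births from
$u$ to $v$ thus contribute load density at most
\[
J_u\bigl(\Psi(\phi(u))+\psi(t)\bigr)\le J_u\bigl(\Psi(t)+\psi(t)\bigr)
\]
on this interval, because $t>\phi(u)$ and $\Psi$ is nondecreasing.

The two intervals are disjoint, and $\sum_{u\in N[v]}J_u=r^{(i+1)}(v)/(\eps\phi(v))$.
This proves \eqref{eq:dens} at level $i+1$.
\end{proof}

\begin{theorem}\label{thm:var}
Let $\kappa_0=1+\min\{a/b,\ a\ln n,\ L-1\}$, where $a/b=\infty$ if $b=0$. For every
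vertex $z$, \ticket\ has $\Var[\hat\pi(z)]\le2\kappa_0\,\eps\,\pi_L(z)$.
\end{theorem}
\begin{proof}
Let $W$ be the expectation in Lemma~\ref{lem:second}. We must show that
$W\le(\kappa_0-1)\pi_L(z)/\eps$. Since $|\mathcal N(p)|\le L-1$ and $h\le1$, we have
$W\le(L-1)\pi_L(z)/\eps$. If $a=0$, then $\phi\equiv1$, there are no newborns, and
$W=0$.

Let $a>0$. Define $\psi(t)=(t/\phi(z))^{b/a}$ for $t>n^{-a}$, and $\psi(t)=0$
otherwise. A newborn $q$ with $\mathrm{par}(q)=u$ has $t_q>\phi(u)>n^{-a}$, so
\[
h(u)\le(d_z/d_u)^b=(\phi(u)/\phi(z))^{b/a}\le\psi(t_q).
\]
Lemma~\ref{lem:load}, applied at $(i,z)$ for each $i$, now gives
\[
W\le\E\Bigl[\sum_pg(p)\Lambda(p)\Bigr]
\le\sum_{i=1}^L\frac{w_i}{Y_i}\cdot\frac{r^{(i)}(z)}{\eps}\,\Psi(\phi(z))
\le\frac{\pi_L(z)}{\eps}\,\Psi(\phi(z)).
\]
Finally, the substitution $t=y\,\phi(z)$ shows that
\[
\Psi(\phi(z))=\int_{(d_z/n)^a}^1y^{b/a-1}\,dy\le\min\{a/b,\ a\ln n\}.\qedhere
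\]
\end{proof}

With $\eps=c^2\delta/(80\kappa_0)$, Fact~\ref{fact:cheb} and Theorems~\ref{thm:time}
and~\ref{thm:var} give the per-entry guarantee in expected time
$O(\kappa_0Z/(c^2\delta)+\|x\|_0)$.

\subsection{A Matching Output-Size Bound}

The usual output-size argument (cf.~\cite{rbs,agp}) shows that, for constant $c$, the
dependence on $Z$ and $\delta$ cannot be improved.

\begin{observation}
For all admissible $a,b$ and all integers $j,k\ge1$, there is a graph and a query with
$Z=\Theta(k^{1-b})$, $\delta=1/(5jk^b)$, $c=\frac12$ and $\|x\|_0=j$ on which the
per-entry guarantee forces expected output size $\Omega(jk)=\Omega(Z/\delta)$.
\end{observation}
\begin{proof}
Take $j$ disjoint stars with $k$ leaves each. Let $x$ be uniform on the centers, and
let $w_i=2^{-i-1}$, so that $Y_i=2^{-i}$. We have $\|Mx\|_1=k^{1-b}$ and
$M^2x=k^{1-a-b}x\le x$. Hence $\frac12k^{1-b}\le Z\le k^{1-b}$, and $Z/\delta\le5jk$.
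Each of the $jk$ leaves $v$ has $\pi(v)\ge1/(4jk^b)>\delta$, so it must be listed with
probability at least $9/10$.
\end{proof}

\section{AGP on Dynamic Graphs}\label{sec:dyn}

\begin{theorem}\label{thm:ds}
There is a data structure with $O(n+m)$ space and construction time, and deterministic
$O(1)$ worst-case update time, that returns degrees and uniformly random neighbors in
$O(1)$ time and supports $\Emit(u,a,s)$ for all $u$, $a\in[0,1]$ and $s\ge0$.
\end{theorem}

As in~\cite{zhao}, we put the neighbors of each vertex into power-of-two buckets by an
approximate degree. We refresh these degrees in round-robin order, a device known from
dynamic edge orientation~\cite{kkps,sw}. We choose among the buckets with a
constant-depth hierarchy and lookup tables, in the manner of~\cite{hmm,mvn,dpss}. Those
samplers handle one weight per item, whereas our weights are functions of $a$. The new
ingredient is a summary of $o(\log n)$ bits that serves all values of $a$ at once.

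All arrays below are resizable. By standard incremental copying, they take linear
space and support appending, and deleting by a swap with the last item, in $O(1)$
worst-case time. Each edge record stores its positions in the arrays and queues that
contain it. A plain adjacency array provides degrees and uniform neighbors.

\subsection{Approximate Degrees}

Each ordered pair $(v,u)$ of adjacent vertices has a \emph{key}. To \emph{refresh} the
pair is to set its key to $\lfloor\log_2d_v\rfloor$. The bucket $B[u]_j$ is the array
of all $v\in N[u]$ such that $(v,u)$ has key $j$.

Each vertex $v$ keeps its pairs $(v,\cdot)$ in a queue, stored as a doubly linked list.
On an update of an edge $\{v,u\}$, we adjust $d_v$, and either remove $(v,u)$ or append
it with a refreshed key. Then, if the queue is nonempty, we twice refresh its front
pair and move that pair to the back. We do the same at $u$.

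\begin{lemma}\label{lem:keys}
After every update, each $v\in B[u]_j$ satisfies $2^{j-1}<d_v<3\cdot2^j$.
\end{lemma}
\begin{proof}
Let $d\in[2^j,2^{j+1})$ be the degree of $v$ when $(v,u)$ was last refreshed. At the
end of that update, at most $d-1$ pairs preceded it in the queue. Every later update at
$v$ has lowered this number by at least two. So there have been fewer than $d/2$ such
updates, and $|d_v-d|<d/2$.
\end{proof}

\subsection{Sketching All Exponents at Once}

Let $f=\lceil(1+\log_2n)^{1/4}\rceil$ and $\ell=f^4=\Theta(\log n)$. All keys lie in
$\{0,\dots,\ell-1\}$. Let $\Gamma=\{0,\frac1\ell,\frac2\ell,\dots,1\}$. A \emph{sketch}
is a function on $[0,1]$ of the form
\[
U(a)=\max_k2^{\,\eta_k+\sigma_ka}
\]
with at most $2f^2+1$ terms, where the intercepts $\eta_k$ are integers and the slopes
$\sigma_k$ are integers in $[-\ell,0]$. The next lemma is a form of the classical
square-root bound for approximating convex curves by polygons~\cite{dudley}.

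\begin{lemma}\label{lem:sketch}
If $F$ is a nonempty finite sum of sketches, then there is a sketch $U$ with
$F\le U\le8F$ on $\Gamma$. Its intercepts are within $\ell+2$ of $\log_2F(0)$.
\end{lemma}
\begin{proof}
A sum of log-convex functions is log-convex, so $\chi=\log_2F$ is convex. Moreover,
$F(a)$ is nonincreasing and $2^{\ell a}F(a)$ is nondecreasing. At each $a\in\Gamma$ we
can thus choose a supporting line of $\chi$ with slope $\sigma(a)\in[-\ell,0]$, and
$\sigma$ is nondecreasing.

Group the points of $\Gamma$ by the pair
$(\lfloor af^2\rfloor,\lfloor\sigma(a)/f^2\rfloor)$. Both coordinates are nondecreasing
in $a$ and take at most $f^2+1$ values, so there are at most $2f^2+1$ groups. From each
group keep the line of one point $a_0$. For every $a$ in that group, convexity gives
\[
0\le\chi(a)-\chi(a_0)-\sigma(a_0)(a-a_0)\le(\sigma(a)-\sigma(a_0))(a-a_0)\le1 .
\]
Now round the slope and the intercept of each kept line up to integers, and add $1$ to
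the intercept. This raises the line by between $1$ and $3$ on $[0,1]$. The maximum of
the new lines therefore lies between $\chi$ and $\chi+3$ on $\Gamma$. Before rounding,
each intercept was in $[\chi(0)-\ell,\chi(0)]$.
\end{proof}

For each vertex $u$, regard its $\ell$ buckets as the leaves of a complete $f$-ary tree
of height $4$. We store only the nonempty buckets and their ancestors, which makes
$O(d_u)$ nodes. Each stored node $y$ has a sketch $U_y$. The leaf $j$ has
\[
U_j(a)=2^{\lceil\log_2|B[u]_j|\rceil-ja}.
\]
An internal node has the sketch that Lemma~\ref{lem:sketch} assigns to the sum of its
children's sketches. It also has an array of pointers to its stored children, and a
\emph{signature}, which lists the index and the sketch of each child in the order of
that array.

By induction on the height, $1\le U_y(0)\le2\cdot8^4n$, so all intercepts are $O(\ell)$
in absolute value. A sketch thus takes $O(f^2\log f)$ bits, and a signature takes
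$O(f^3\log f)=o(\log n)$ bits. We precompute tables, shared by all vertices, that give
for every signature:
\begin{itemize}[leftmargin=*]
\item the sketch $U_y$ of the node, and the array position of each child;
\item the signature that results from adding, removing or changing one child;
\item for each $\bar a\in\Gamma$, the value $U_y(\bar a)$ and an alias
table~\cite{walker}. In $O(1)$ time, the alias table picks a child $y'$ with
probability $U_{y'}(\bar a)/U_y(\bar a)$, and reports failure with the remaining
probability.
\end{itemize}
There are $n^{o(1)}$ entries, each computable in time polynomial in $\ell$. We also
tabulate the rounded logarithms of $1,\dots,n$. All tables take $O(n)$ time and space.

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
\emph{Updates.} An update causes $O(1)$ insertions into and deletions from buckets.
Each of them affects one leaf and its four ancestors. We create, remove or repair these
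nodes with $O(1)$ table lookups and array operations. The space is $O(n+m)$, and the
initial structure is built by inserting the edges one at a time.

\emph{Queries.} To perform $\Emit(u,a,s)$, let $\bar a=\lfloor a\ell\rfloor/\ell$. Since
$0\le(a-\bar a)j\le1$ for every key $j$, Lemma~\ref{lem:keys} gives
\begin{equation}\label{eq:approx}
\tfrac16\,2^{-\bar aj}\le d_v^{-a}\le2\cdot2^{-\bar aj}\qquad\text{for all }v\in B[u]_j.
\end{equation}
Let $U^*$ be the value at $\bar a$ of the sketch at the top of the tree of $u$. We run a
Poisson number of independent trials, with mean $2sU^*$. A trial has three steps.
\begin{enumerate}
\item Descend from the top with the alias tables. Stop if one of them reports failure.
\item At the leaf $j$, draw one of $2^{\lceil\log_2|B[u]_j|\rceil}$ positions uniformly.
Stop if it lies beyond the end of $B[u]_j$.
\item Output the vertex $v$ at that position with probability
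$\frac12d_v^{-a}2^{\bar aj}$, which is at most $1$ by \eqref{eq:approx}.
\end{enumerate}
A trial takes $O(1)$ time. It reaches the leaf $j$ with probability $U_j(\bar a)/U^*$, so
it outputs a given $v$ with probability $d_v^{-a}/(2U^*)$. By Poisson splitting, the
multiplicities are independent Poisson variables with means $s\,d_v^{-a}$. Finally,
Lemma~\ref{lem:sketch} and \eqref{eq:approx} give
$U^*\le8^4\cdot2\cdot6\sum_{v\in N[u]}d_v^{-a}$, which bounds the expected time.
\end{proof}

The structure holds no randomness and queries do not change it. Our guarantees
therefore remain valid when updates and queries depend on earlier answers.

\section{Our \voter\ Algorithm for $b=0$}\label{sec:voter}

Let $(a,b)=(1,0)$. Then $M^k(v,u)$ is the probability that a $k$-step random walk from
$v$ ends at $u$. Suppose that, in each round, every vertex copies the status of a
uniformly random neighbor, and that initially only $u$ is marked. After $k$ rounds, $v$
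is marked with probability $M^k(v,u)$. This is the duality between the voter model and
coalescing random walks~\cite{hl}. It gives estimates with values in $\{0,1\}$, whose
variance cannot grow with $k$. A similar set process appears in the randomized probe of
ProbeSim~\cite{probesim}, which examines all neighbors of the marked set. We need a
round whose cost depends on the sizes of the marked sets, and not on their degrees.

\subsection{Simulating One Round}

For $S\subseteq V$ and $C\ge\ln2$, the procedure $\Copy(S,C)$ works as follows.
\begin{enumerate}
\item For each $u\in S$ and each $v$ in $\Emit(u,1,C)$, send $v$ an \emph{offer} from
$u$, with a timestamp uniform in $[0,C]$.
\item For each $v$ that has an offer, let its earliest offer come from $u$ at time
$\tau$. Run a rate-$1$ Poisson clock on $[0,\tau]$, and at each ring draw a uniform
neighbor of $v$. As soon as a drawn neighbor lies outside $S$, reject $v$. If this
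never happens, output the pair $(v,u)$.
\end{enumerate}

\begin{lemma}\label{lem:copy}
$\Copy(S,C)$ outputs at most one pair $(v,\cdot)$ for each $v$. For $u\in S$ and
$v\in N[u]$, it outputs $(v,u)$ with probability exactly $(1-e^{-C})/d_v$. Its expected
time is $O(1+|S|+C\sum_{u\in S}\mu_u)$.
\end{lemma}
\begin{proof}
Let $p_v=|N[v]\cap S|/d_v$, so that $\sum_vp_v=\sum_{u\in S}\mu_u$. The offers to $v$
from its neighbors in $S$ form independent Poisson processes on $[0,C]$, each of rate
$1/d_v$. So the earliest offer comes from $u$ at time $\tau$ with density
$e^{-p_v\tau}/d_v$. Given this, $v$ escapes rejection with probability
$e^{-(1-p_v)\tau}$. The pair $(v,u)$ is thus output with probability
$\int_0^Ce^{-\tau}d\tau/d_v$.

Step 1 takes the stated time. For step 2, suppose first that $p_v\le\frac12$. Then $v$
has an offer with probability at most $Cp_v$, and its test makes at most two draws in
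expectation. If $p_v>\frac12$, the expected number of draws is at most the mean
$1/p_v<4p_v$ of the first arrival time of a rate-$p_v$ process. In both cases the
expected cost for $v$ is $O(Cp_v)$.
\end{proof}

\voter\ starts with $\hat\pi=w_0x$ and creates roots as Algorithm~\ref{alg:ticket} does,
without tickets. The numbers of roots at the vertices $u$ are thus independent Poisson
variables with means $r^{(1)}(u)/\eps$. Each root runs its own independent process and
adds a vector to $\hat\pi$. We give two such processes. For a root at $u$, both have the
following properties, with a suitable factor $\kappa$.
\begin{enumerate}[label=(P\arabic*)]
\item The added vector has entries in $[0,2\eps]$ and expectation
$\eps\sum_{i=1}^L\frac{w_i}{Y_1}M^{i-1}e_u$.
\item The expected time is
$O\bigl(\kappa\sum_{i=1}^L\frac{Y_i}{Y_1}\|M^{i-1}e_u\|_1\bigr)$.
\end{enumerate}

\begin{lemma}\label{lem:roots}
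Given (P1) and (P2), \voter\ has $\E[\hat\pi]=\pi_L$ and
$\Var[\hat\pi(z)]\le2\eps\pi_L(z)$, and takes $O(\kappa Z/\eps+\|x\|_0)$ expected time.
\end{lemma}
\begin{proof}
For the mean and the time, sum (P1) and (P2) against $r^{(1)}/\eps=Y_1Mx/\eps$. The
random part of $\hat\pi(z)$ is a Poisson sum of terms $\xi_j\in[0,2\eps]$. Its variance
is $\E[\sum_j\xi_j^2]\le2\eps\,\E[\sum_j\xi_j]\le2\eps\pi_L(z)$.
\end{proof}

\subsection{Arbitrary Weights}

Let $C=\ln(2L)$ and $\theta=1-e^{-C}=1-\frac1{2L}$. A root at $u$ starts at level $1$
with $S_1=\{u\}$. At level $i$, with probability $w_i/Y_i$, it adds
$\eps\theta^{-(i-1)}$ to $\hat\pi(v)$ for every $v\in S_i$ and stops. Otherwise, if
$i<L$, it continues with the set $S_{i+1}$ of all $v$ for which $\Copy(S_i,C)$ outputs a
pair $(v,\cdot)$. It also stops after level $L$, or when its set is empty.

\begin{lemma}\label{lem:general}
This process satisfies (P1) and (P2) with $\kappa=\log_2(2L)$.
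\end{lemma}
\begin{proof}
By Lemma~\ref{lem:copy} and induction, the probability that the process reaches level $i$
with $v\in S_i$ is $\frac{Y_i}{Y_1}\theta^{i-1}M^{i-1}(v,u)$. Together with
$\theta^{i-1}\ge1-\frac{i-1}{2L}\ge\frac12$, this gives (P1). Given $S_i$, level $i$ costs
$O(|S_i|+\rho_iC\sum_{v\in S_i}\mu_v)$ in expectation, without the second term if $i=L$.
The expectations of the two terms are at most $\frac{Y_i}{Y_1}\|M^{i-1}e_u\|_1$ and
$C\frac{Y_{i+1}}{Y_1}\|M^ie_u\|_1$. This gives (P2).
\end{proof}

\subsection{PageRank and Heat Kernel Weights}

A \emph{lazy} walk moves with probability $\frac12$, which is exactly what
$\Copy(S,\ln2)$ provides. We can use this whenever the weights can be expressed through
lazy steps. Let $H_k$ be the number of heads in the first $k$ tosses of a fair coin.

\begin{condition}\label{cond}
There is a random integer $K\ge0$, independent of the tosses, with
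$\Pr[H_K=i-1]=w_i/Y_1$ for all $i\ge1$. The events $K>0,\,K>1,\dots$ can be decided one
after another in $O(1)$ time each.
\end{condition}

Both families of weights satisfy this condition. Let $K$ count the rings of a rate-$2$
Poisson clock on $[0,T]$. Given $T$, the variable $H_K$ is Poisson with mean $T$.
\begin{itemize}[leftmargin=*]
\item For PageRank weights, let $T$ be exponential with mean $(1-\alpha)/\alpha$. Then
$\Pr[H_K=i-1]=\alpha(1-\alpha)^{i-1}=w_i/Y_1$.
\item For heat kernel weights, let $T=\lambda-\xi$, where $\xi$ is a rate-$1$ exponential
variable conditioned on $\xi\le\lambda$. Then $H_K+1$ is distributed as the number of
points of a rate-$1$ Poisson process on $[0,\lambda]$, given that there is at least one.
\end{itemize}

A root at $u$ maintains a set $S$ whose members carry labels in $\{1,\dots,L\}$. The
labels count hops, so that the process is cut off at exactly $L$ hops. Initially
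$S=\{u\}$ and $u$ has label $1$. Let $S^-$ be the set of members with label below $L$. In
a round, the following changes are made simultaneously, based on the old set and labels.
\begin{itemize}[leftmargin=*]
\item Each $v\in S$ keeps its label with probability $\frac12$. Otherwise it draws a
uniform neighbor $v'$. If $v'\in S^-$, then $v$ takes the label of $v'$ plus one. If not,
$v$ leaves $S$.
\item For each pair $(v,v')$ output by $\Copy(S^-,\ln2)$ with $v\notin S$, the vertex $v$
joins $S$ with the label of $v'$ plus one.
\end{itemize}
After $K$ rounds, with $K$ drawn independently of the rounds, the root adds $\eps$ to
$\hat\pi(v)$ for every $v\in S$. It stops early if $S$ becomes empty.

\begin{lemma}\label{lem:lazy}
Under Condition~\ref{cond}, this process satisfies (P1) and (P2) with $\kappa=1$.
\end{lemma}
\begin{proof}
Imagine the rounds continuing forever. Let $S_k$ be the set after $k$ rounds, and let
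$I_{k,i}$ be the indicator vector of its members with label $i$, with $I_{k,0}=0$. Any
vertex $v$ copies a given neighbor in $S^-$ with probability $1/(2d_v)$. This holds by
definition for $v\in S$, and by Lemma~\ref{lem:copy} for $v\notin S$. So for $1\le i\le L$,
\begin{equation}\label{eq:lazy}
\E[I_{k+1,i}\mid\text{first $k$ rounds}]=\tfrac12I_{k,i}+\tfrac12MI_{k,i-1}.
\end{equation}
By induction on $k$, we get $\E[I_{k,i}]=\Pr[H_k=i-1]\,M^{i-1}e_u$. Averaging over $k=K$
and summing over $i$ gives (P1).

Given the first $k$ rounds, the next round costs $O(|S_k|+\sum_{v\in S_k^-}\mu_v)$ in
expectation. By \eqref{eq:lazy}, the sum is at most twice the conditional expectation of
$|S_{k+1}|$. The expected time is therefore at most a constant times
\[
\E\Bigl[\sum_{k=0}^K|S_k|\Bigr]
=\sum_{i=1}^L\|M^{i-1}e_u\|_1\cdot\E\bigl[\#\{k\le K:H_k=i-1\}\bigr].
\]
Let $\tau_j$ be the least $k$ with $H_k=j$. The last count is at most
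$\tau_i-\tau_{i-1}$, and it is zero unless $\tau_{i-1}\le K$. The variable
$\tau_i-\tau_{i-1}$ has mean $2$ and is independent of $(\tau_{i-1},K)$. So the expected
count is at most $2\Pr[H_K\ge i-1]=2Y_i/Y_1$, which gives (P2).
\end{proof}

\section{Putting the Parts Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain the structure of Theorem~\ref{thm:ds}. For $\kappa=1+a/b$ and for
$\kappa=\min\{L,1+\ln n\}$, we run \ticket\ with $\eps=c^2\delta/(80\kappa_0)$ and apply
Theorems~\ref{thm:time} and~\ref{thm:var}. For the two cases with $b=0$, we run \voter\
with $\eps=c^2\delta/80$ and apply Lemmas~\ref{lem:roots}, \ref{lem:general}
and~\ref{lem:lazy}. Fact~\ref{fact:cheb} gives the per-entry guarantee.

For the simultaneous guarantee, take the entrywise median of an odd number
$k=\Theta(\log n)$ of independent runs. By Hoeffding's inequality, each entry fails with
probability at most $n^{-2}$. The vector $x$ is read only once: we create the roots with
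$k$ times the rate and assign each to a uniformly random run, which by Poisson splitting
yields independent runs. The common term $w_0x$ is added after taking medians. A median
can be nonzero only at a vertex touched by more than half of the runs, so linear-time
selection at these vertices fits in the time bound.
\end{proof}

\noindent\textbf{Randomized Initialization.}
The randomized initialization of~\cite{zhao} carries over. Suppose that $x$ is given as
$k$ blocks of consecutive equal entries. In $O(k+1/\eps)$ expected time, we draw a vector
$\hat x$ whose entries are independent, with $\hat x(u)/\eps$ Poisson of mean $x(u)/\eps$.
We then run our algorithms on $\hat x$. Their bounds on mean, variance and propagation
time are linear in the input vector and do not use its normalization. By
Fact~\ref{fact:entries} and the law of total variance, the variance bound grows by at most
$\eps\pi_L(z)$. After halving $\eps$, the term $\|x\|_0$ in the per-entry bound of
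Theorem~\ref{thm:main} can therefore be replaced by $k+\kappa/(c^2\delta)$.

\section{Conclusion}

We have shown that dynamic AGP admits $O(1)$ worst-case updates together with
$O(Z/\delta)$ expected query time, with all parameters given at query time. This improves
the query bound of~\cite{zhao} by a factor of $L\log n$ and matches the output-size bound.
One case falls short of that bound: for $(a,b)=(1,0)$ with weights outside
Condition~\ref{cond}, a factor $O(\log L)$ remains, and we do not know whether it is
necessary. Our results are theoretical. We have not optimized the constants of the sampler
or evaluated the algorithms experimentally.

\end{document}
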